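# THE COST OF VIOLATING THE GROSS SUBSTITUTES CONDITION IN OPTIMAL ALLOCATION WITH QUADRATIC UTILITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** A submodular quadratic utility function satisfies the gross substitutes condition exactly when, on every three items, the two weakest pairwise interactions are equal. Optimal allocation is then solvable in polynomial time. For monotone submodular quadratic utilities, we determine up to an absolute constant factor how much welfare must be lost when any fixed set of further triples is permitted. Give a triple of interaction strengths $p\ge q>r$ the defect $\min\{(q-r)/q,\sqrt{(q-r)/p}\}$. Permitting one triple of defect $\varepsilon$ makes $(1-\varepsilon/40000)$-approximation NP-hard, even with two bidders. Conversely, if all defects are at most a fixed $\varepsilon>0$, local search gives a $(1-150\varepsilon)$-approximation in polynomial time for any number of bidders. In particular, unless P = NP, an error of $\delta$ times the strongest interaction in each triple costs a $\Theta(\sqrt\delta)$ fraction of the welfare.

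**Keywords:** Combinatorial optimization, allocation problem, gross substitutes, inapproximability, local search, graph cut

## 1. Introduction

The optimal allocation problem asks for a partition $(X_1,\dots,X_m)$ of a set $V$ of $n$ items among $m$ bidders that maximizes the welfare $\sum_i f_i(X_i)$. Throughout, each utility function is monotone, submodular and quadratic. It therefore has the form
$$f(X)=\sum_{v\in X}b(v)-\sum_{\{u,v\}\subseteq X}w(u,v)\qquad(X\subseteq V),\tag{1.1}$$
where the weight $w(u,v)\ge0$ measures how strongly two distinct items substitute for each other. All input data are rational.

The *type* of three items is the list $(p,q,r)$ of their pairwise weights, sorted so that $p\ge q\ge r$. The function $f$ satisfies the gross substitutes condition if and only if $q=r$ for every three items [8], [13, Theorem 2.3]. Shioura and Suzuki [13] solve this case exactly in $O(mn^2\log(mn))$ time, and show that the problem is NP-hard without the condition.

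Since the condition consists of equations, an arbitrarily small change in the weights can destroy it. We ask how far the positive result extends when some triples have $q>r$.

### 1.1. Previous results

For two bidders, Shioura and Suzuki give a 0.874-approximation. By (2.1) below, this case is also an instance of MAX 2-SAT, so the ratio 0.940 of Lewin, Livnat and Zwick [10] applies. For any number of bidders, LP rounding as in [6] gives $3/4$. These guarantees do not improve as the violations become small.

The closest lower bound is due to Cooper and Živný [3], [4, Theorem 3.2]. They study the equation $q=r$ for binary valued constraint problems, where it is called the joint-winner property. They prove that permitting one further type of triple makes exact optimization NP-hard. Their statement gives no approximation ratio.

Roughgarden, Talgam-Cohen and Vondrák [12] study utilities that are pointwise close to gross substitutes, and obtain oracle lower bounds and algorithms for several subclasses. Chatterjee and Sloman [2] and Yim [14] show that bounded weights with small average violation are close on average to tree-like weights, the latter with a square-root bound. Pointwise closeness is not available in our setting: Section 4.4 gives utilities of arbitrarily small defect that are a constant factor away from every gross-substitutes function.

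### 1.2. Our results

Define the *defect* of a type by
$$\varepsilon(p,q,r)=\min\left\{\frac{q-r}{q},\ \sqrt{\frac{q-r}{p}}\right\}$$
if $q>r$, and let it be $0$ if $q=r$.

Let $T$ be a nonempty set of rational types with $q>r$, finite or infinite, and let $\varepsilon(T)$ be the supremum of their defects. We write (SUB$|T$) for the allocation problem in which every triple of every bidder has $q=r$ or has its type in $T$. Let $\alpha(T)$ be the supremum of the approximation ratios attainable for (SUB$|T$) in deterministic polynomial time.

**Theorem 1.1.** *Unless P = NP, every such set $T$ satisfies*
$$\frac{\varepsilon(T)}{40000}\le1-\alpha(T)\le150\,\varepsilon(T).$$
*This holds for each fixed $m\ge2$, and also when $m$ is part of the input.*

Thus the worst permitted triple determines the loss up to a constant factor. We have not optimized the constants. The algorithm is polynomial for each fixed $T$, with an exponent of order $1/\varepsilon(T)$. Table 1 lists some consequences.

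Table 1: Optimal loss for fixed $0<\delta\le1$, assuming P ≠ NP

| condition on every triple | loss $1-\alpha$ |
|---|---|
| $q=r$ | $0$ (by [13]) |
| $q-r\le\delta q$ | $\Theta(\delta)$ |
| $q-r\le\delta p$ | $\Theta(\sqrt\delta)$ |
| $q-r\le\delta p^sq^{1-s}$, where $0\le s\le1$ | $\Theta(\delta^{1/(1+s)})$ |

The last row includes the two before it. To derive it, note that the defect $\varepsilon$ of a permitted type satisfies
$$\varepsilon^{1+s}\le\Big(\frac{q-r}{q}\Big)^{1-s}\Big(\frac{q-r}{p}\Big)^{s}\le\delta.$$
Conversely, for rational $0<x\le\delta^{1/(1+s)}$, the type $(1,x,x-x^2)$ is permitted and has defect $x$.

Section 2 collects properties of quadratic utility functions. Sections 3 and 4 prove the lower and upper bounds of Theorem 1.1.

## 2. Properties of Quadratic Utility Functions

The function (1.1) is monotone if and only if $b(v)\ge\sum_{u\ne v}w(u,v)$ for all $v$ [13, Theorem 2.1]. Hence all terms are nonnegative in the identity
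$$f(X)=\sum_{\{u,v\}\cap X\neq\emptyset}w(u,v)+\sum_{v\in X}\Big(b(v)-\sum_{u\ne v}w(u,v)\Big).\tag{2.1}$$
We denote by $\mathrm{cut}_w(X)$ the total weight of the pairs with exactly one item in $X$.

**Lemma 2.1.** *If all defects are at most $\eta\le1$, then any distinct items $c,x,y$ satisfy*
$$w(x,y)\ge(1-\eta)\min\{w(c,x),w(c,y)\}-\eta^2\max\{w(c,x),w(c,y)\}.\tag{2.2}$$

*Proof.* This is clear unless $w(x,y)$ is the smallest of the three weights. In that case it reads $q-r\le\eta q+\eta^2p$. The bound on the defect gives $q-r\le\eta q$ or $q-r\le\eta^2p$. □

Given signs $z:U\to\{\pm1\}$ and a partition $\Pi$ of $U$, define the *cross term*
$$\mathrm{cr}_\Pi(w)=\sum z(x)z(y)w(x,y),$$
where the sum is over unordered pairs whose items lie in different parts of $\Pi$.

**Lemma 2.2.** *Let $X,Y\subseteq V$ and $U=X\triangle Y$. Put $z=1$ on $Y\setminus X$ and $z=-1$ on $X\setminus Y$. For every partition $\Pi$ of $U$,*
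$$f(Y)-f(X)=\sum_{Z\in\Pi}\big(f(X\triangle Z)-f(X)\big)-\mathrm{cr}_\Pi(w).$$

*Proof.* For $Z\subseteq U$, expanding (1.1) gives
$$f(X\triangle Z)-f(X)=\sum_{x\in Z}z(x)\Big(b(x)-\sum_{y\in X\setminus\{x\}}w(x,y)\Big)-\sum_{\{x,y\}\subseteq Z}z(x)z(y)w(x,y).$$
Compare the case $Z=U$ with the sum over $Z\in\Pi$. □

## 3. Hardness

We reduce from the max cut problem in 3-regular graphs, for which finding a 0.997-approximate solution is NP-hard [1]. As in [13, Section 3.1], the welfare will be a cut function plus a constant. To amplify a small violation, we make $\ell$ items move together, so that the violation is counted $\ell^2$ times between two such groups.

Fix a rational type $p\ge q>r\ge0$ with defect $\varepsilon$, and put
$$\gamma=q-r,\qquad \ell=\Big\lfloor\sqrt{(p-r)/\gamma}\Big\rfloor\ge1,\qquad K=p+2\ell q.$$

### 3.1. Construction

Let $G$ be a 3-regular graph with edge set $E$ and maximum cut size $\kappa\ge|E|/2$. For each vertex, create a cycle of $6\ell$ items numbered $1,\dots,6\ell$. Starting at item 1, divide it into three consecutive segments of $2\ell$ items, one for each incident edge. There are $n=4\ell|E|$ items in total.

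For $e\in E$, let $S_e$ be the union of its two segments, and let $C_e$ consist of the even-numbered items of $S_e$. Thus $|S_e|=4\ell$ and $|C_e|=2\ell$.

Bidder 1 has the weights
$$w_1(u,v)=\begin{cases}p&\text{on the pairs }\{2j-1,2j\}\text{ of each cycle},\\ q&\text{on pairs inside a set }C_e,\\ r&\text{on all other pairs inside a set }S_e,\\0&\text{otherwise.}\end{cases}$$
Bidder 2 has weight $w_2=p$ on the remaining edges of the cycles, and $w_2=0$ elsewhere. Define
$$f_i(X)=K|X|+\tfrac12\mathrm{cut}_{w_i}(X)\qquad(i=1,2).$$
This has the form (1.1) with weights $w_i$ and $b_i(v)=K+\frac12\sum_{u\ne v}w_i(u,v)$. At any item the weights of both bidders sum to at most $2p+4\ell q=2K$, so both functions are monotone.

The positive weights of bidder 2 form a matching, so $f_2$ satisfies the gross substitutes condition. For bidder 1, a triple containing no pair $\{2j-1,2j\}$ has its two smallest weights equal, because the sets $S_e$ are disjoint and $C_e\subseteq S_e$. A triple containing such a pair inside $S_e$ has type $(p,0,0)$, $(p,r,r)$ or $(p,q,r)$, according as the third item lies outside $S_e$, in $S_e\setminus C_e$, or in $C_e$. Hence $(p,q,r)$ is the only violating type.

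### 3.2. Analysis

If bidder 1 receives $X$, the welfare is $Kn+\frac12\mathrm{cut}_{w_1+w_2}(X)$. The total weight is at most $Kn$, so the optimal welfare satisfies
$$\mathrm{OPT}\le\tfrac32Kn\le12\ell K\kappa.\tag{3.1}$$

Put $s_e=|X\cap S_e|$ and $k_e=|X\cap C_e|$. Then
$$\mathrm{cut}_{w_1+w_2}(X)=A(X)+\gamma\sum_{e\in E}k_e(2\ell-k_e)+r\sum_{e\in E}s_e(4\ell-s_e),\tag{3.2}$$
where $A(X)$ counts each cut cycle edge of bidder 1 with weight $p-r$, and each cut cycle edge of bidder 2 with weight $p$. Call a cycle *alternating* if all its edges are cut.

**Lemma 3.1.** *Any allocation can be changed in polynomial time, without lowering the welfare, so that every cycle is alternating.*

*Proof.* An even cycle has an even number of uncut edges. Replacing a non-alternating assignment of one cycle by either alternating assignment therefore raises $A(X)$ by at least $2(p-r)\ge2\gamma\ell^2$.

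Let $e$ be one of the three edges of $G$ associated with this cycle. Suppose that the other cycle of $e$ contributes $k\in[0,\ell]$ to $k_e$. The two alternating assignments give $k_e=k$ and $k_e=k+\ell$. The corresponding values of $k_e(2\ell-k_e)$ sum to
$$\ell^2+2k(\ell-k)\ge\ell^2,$$
while the old value was at most $\ell^2$. The better of the two assignments thus lowers the second term of (3.2) by at most $\frac32\gamma\ell^2$.

We can therefore repair the cycles one at a time without lowering the sum of the first two terms. At the end $s_e=2\ell$ for every $e$, which maximizes the third term. □

An allocation in which all cycles alternate defines a cut of $G$: the side of a vertex is the bidder who receives its even items. Every cut arises in this way. By (3.2), the welfare equals a constant plus $\gamma\ell^2/2$ times the size of the cut.

By (3.1), a $(1-\varepsilon/40000)$-approximate allocation therefore yields a cut of size $\kappa'$ with
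$$\kappa-\kappa'\le\frac{24}{40000}\cdot\frac{\varepsilon K}{\gamma\ell}\,\kappa
=\frac{24}{40000}\Big(\frac{\varepsilon p}{\gamma\ell}+\frac{2\varepsilon q}{\gamma}\Big)\kappa.$$
The second term in parentheses is at most 2, since $\varepsilon\le\gamma/q$. If $p\le2q$, the first term is at most 2 for the same reason. If $p>2q$, then $p-r\ge p/2$ and $\ell\ge\sqrt{p/(8\gamma)}$. The inequality $\varepsilon\le\sqrt{\gamma/p}$ then bounds the first term by $\sqrt8<3$. In both cases $\kappa'\ge0.997\kappa$.

For $m>2$ we add bidders with zero utility. By monotonicity, their items can be passed to bidder 1 at no loss. This proves the lower bound in Theorem 1.1, in the following form.

**Theorem 3.2.** *Fix $m\ge2$ and a rational type $(p,q,r)$ of defect $\varepsilon>0$. It is NP-hard to find a $(1-\varepsilon/40000)$-approximate solution of* (SUB$|\{(p,q,r)\}$)*, even if all bidders but one satisfy the gross substitutes condition.*

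## 4. Approximability

Let $L$ be a positive integer and $\eta=1/L$, and suppose that all defects are at most $\eta$. We use the following local search.

1. Give all items to a bidder attaining $\max_{i,v}b_i(v)$.
2. While some reassignment of at most $L$ items raises the welfare to more than $1+\eta/n$ times its current value, perform it.

The initial welfare is at least $\mathrm{OPT}/n$. There are thus $O(Ln\log n)$ improvements, each found by examining at most $(mn)^L$ reassignments.

The analysis cuts the difference between the output and an optimal allocation into short exchange paths, a familiar method for matchings and matroid intersection (see, e.g., [9]). The difficulty is the cross term of Lemma 2.2. A single strong interaction can excuse violations in arbitrarily many triples, so these errors cannot simply be added up. We handle the strong interactions by a matching, and show that the weak ones form a nearly positive semidefinite matrix.

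### 4.1. Decomposition of weights

In Sections 4.1 and 4.2 we fix one bidder, a set $U$ of items, and signs $z:U\to\{\pm1\}$. All items are taken from $U$. Put
$$W(x)=\sum_{y\ne x}w(x,y),\qquad S=\sum_xW(x).$$
Let $\tau(x)$ be the $L$-th largest weight at $x$, or $0$ if $|U|\le L$. Then $\tau(x)\le\eta W(x)$, and fewer than $L$ weights at $x$ exceed $\tau(x)$.

We write $w=g+h+\rho$, where
$$g(x,y)=\min\{w(x,y),\tau(x),\tau(y)\},\qquad h(x,y)=\big(w(x,y)-\max\{\tau(x),\tau(y)\}\big)_+$$
and $a_+=\max\{a,0\}$. If $\tau(x)\le\tau(c)$, the remainder is
$$\rho(c,x)=\big(\min\{w(c,x),\tau(c)\}-\tau(x)\big)_+.\tag{4.1}$$

**Lemma 4.1.** *For distinct $c$ and $x$, we have $\tau(x)\ge\min\{w(c,x),\tau(c)\}-2\eta^2W(c)$.*

*Proof.* Let $a$ denote the minimum. We may assume $a>0$. At least $L-1$ items $y\notin\{c,x\}$ have $w(c,y)\ge a$. By (2.2), each of them has $w(x,y)\ge(1-\eta)a-\eta^2W(c)$, and so does $y=c$. Hence $\tau(x)$ is at least this value. Finally, $\eta a\le\eta\tau(c)\le\eta^2W(c)$. □

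For $\theta>0$, let $G_\theta$ be the graph of pairs with weight at least $\theta$. Let $B_\theta(c)$ consist of $c$ and its neighbors in $G_\theta$. Under the gross substitutes condition, $G_\theta$ is a disjoint union of cliques. We measure its departure from this structure by
$$\Phi(\theta)=\sum_c\sum_{x\in B_\theta(c)}\frac{|B_\theta(c)\setminus B_\theta(x)|}{|B_\theta(c)|}.$$
This is a weighted count of two-edge paths that do not close into triangles. For the general idea that graphs with few such paths resemble unions of cliques, see [7].

**Lemma 4.2.** $\displaystyle\int_0^\infty\Phi(\theta)\,d\theta\le6\eta S$.

*Proof.* Fix $c$, and list the other items as $x_1,x_2,\dots$ so that the weights $a_j=w(c,x_j)$ are nonincreasing. A pair $i<j$ contributes to the term of $c$ exactly when $w(x_i,x_j)<\theta\le a_j$. Its contribution is then $2/|B_\theta(c)|\le2/j$. By (2.2), this range of $\theta$ has length at most $\min\{a_j,\ \eta a_j+\eta^2a_i\}$.

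Use the first bound when $j\ge Li$, and the second otherwise. The integral of the term of $c$ is at most twice
$$\sum_j\sum_{i\le\eta j}\frac{a_j}{j}+\sum_j\sum_{i<j}\frac{\eta a_j}{j}+\sum_i\sum_{i<j<Li}\frac{\eta^2a_i}{j}.$$
Each of these three sums is at most $\eta W(c)$. Summing over $c$ proves the claim. □

**Lemma 4.3.** $\displaystyle\sum_{\{x,y\}}\rho(x,y)\le16\eta S$.

*Proof.* Order each pair once as $(c,x)$ with $\tau(x)\le\tau(c)$. By (4.1) and Lemma 4.1, $\rho(c,x)\le2\eta^2W(c)$. The pairs for which $x$ is among the first $2L$ items in the sorted list of $c$ therefore contribute at most $4\eta S$.

For any other pair, $\rho(c,x)$ is at most the length of the interval $\tau(x)<\theta\le w(c,x)$. On this interval $x\in B_\theta(c)$, $|B_\theta(c)|\ge2L$ and $|B_\theta(x)|\le L$. The term $(c,x)$ of $\Phi(\theta)$ is thus at least $1/2$. These pairs contribute at most $2\int\Phi\le12\eta S$. □

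**Lemma 4.4.** $\displaystyle\sum_{\{x,y\}}z(x)z(y)g(x,y)\ge-13\eta S$.

*Proof.* Fix $\theta>0$ and write $B=B_\theta$. Put $\zeta(x)=z(x)$ if $\tau(x)\ge\theta$, and $\zeta(x)=0$ otherwise. Let $\mu(x)$ be the average of $\zeta$ over $B(x)$. Since $c\in B(x)$ if and only if $x\in B(c)$,
$$\begin{aligned}\sum_x\zeta(x)^2+2\sum_{\{x,c\}\in G_\theta}\zeta(x)\zeta(c)&=\sum_x\sum_{c\in B(x)}\zeta(x)\mu(x)\\&=\sum_c|B(c)|\mu(c)^2+\sum_{\{x,c\}\in G_\theta}(\zeta(x)-\zeta(c))(\mu(x)-\mu(c)).\end{aligned}$$

Name the ends of each edge so that $|B(c)|\ge|B(x)|$. The uniform distributions on these two sets have $\ell_1$-distance $2|B(c)\setminus B(x)|/|B(c)|$, and this bounds $|\mu(x)-\mu(c)|$. Also $|\zeta(x)-\zeta(c)|\le2$. The last sum is therefore at least $-4\Phi(\theta)$, which gives
$$\sum_{\{x,c\}\in G_\theta}\zeta(x)\zeta(c)\ge-2\Phi(\theta)-\tfrac12|\{x:\tau(x)\ge\theta\}|.$$

Integrate over $\theta$. The left side becomes the sum in the lemma. The right side becomes at least $-12\eta S-\frac12\sum_x\tau(x)\ge-13\eta S$. □

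### 4.2. Bound on the cross term

Call a pair *heavy* if $h(x,y)>0$. Each item lies in fewer than $L$ heavy pairs. By Lemma 4.1, every heavy pair $\{u,t\}$ satisfies
$$\tau(u)\le\tau(t)+2\eta^2W(u),\qquad\tau(t)\le\tau(u)+2\eta^2W(t).\tag{4.2}$$

Construct a matching $\mathcal M$ greedily. At each step, choose a pair of largest weight $w$ among the heavy pairs of unmatched items with opposite signs. Stop when no such pair remains.

Call a partition of $U$ *admissible* if it splits no pair of $\mathcal M$, and each part has at most $L+1$ items, of which at most two are unmatched.

**Lemma 4.5.** *Every admissible partition $\Pi$ satisfies $\mathrm{cr}_\Pi(w)\ge-35\eta S$.*

*Proof.* Say that an item $y$ is *later* than a pair $\{u,t\}\in\mathcal M$ if $y$ is matched afterwards or is never matched. In the sums below, we combine the terms of $\{u,y\}$ and $\{t,y\}$ for each such $y$. This leaves only the pairs of $\mathcal M$ themselves and the pairs of two unmatched items.

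*The part $h$.* Pairs of $\mathcal M$ do not occur in the cross term. Two unmatched items contribute a nonnegative amount, because they cannot form a heavy pair with opposite signs.

Consider $\{u,t\}\in\mathcal M$ and a later item $y$ in another part, with names chosen so that $z(u)=z(y)$. Their contribution is $h(u,y)-h(t,y)$, which is nonnegative unless $\{t,y\}$ is heavy. In that case the greedy choice gives $w(t,y)\le w(t,u)$. By (2.2) and (4.2),
$$h(u,y)\ge w(u,y)-\max\{\tau(u),\tau(y)\}\ge h(t,y)-\eta w(t,y)-\eta^2W(t)-2\eta^2W(u).$$
For fixed $t$ there are fewer than $L$ such items $y$, so their total contribution is at least $-2\eta(W(t)+W(u))$. Either item of a matched pair can play the role of $t$. Hence
$$\mathrm{cr}_\Pi(h)\ge-4\eta S.$$

*The part $g$.* Let $\{u,t\}\in\mathcal M$ and $y\notin\{u,t\}$. Both $w(t,u)$ and $w(t,y)$ are at least $g(t,y)$, and $g(t,y)\le\tau(t)\le\eta W(t)$. By (2.2),
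$$w(u,y)\ge g(t,y)-2\eta^2W(t).$$
The same lower bound holds for $\tau(u)$ by (4.2), and for $\tau(y)$ by the definition of $g$. It therefore holds for $g(u,y)$. By symmetry,
$$|g(u,y)-g(t,y)|\le2\eta^2(W(u)+W(t)).$$

Now sum $z(x)z(y)g(x,y)$ over the pairs lying inside a part of $\Pi$. The term of a matched pair $\{u,t\}$ is nonpositive. Its combined terms with the later items of its part, fewer than $L$ in number, total at most $2\eta(W(u)+W(t))$. A part has at most one pair $\{x,y\}$ of unmatched items, and its term is at most $\tau(x)\le\eta W(x)$.

The sum inside the parts is thus at most $2\eta S$. Subtracting it from the sum in Lemma 4.4 gives
$$\mathrm{cr}_\Pi(g)\ge-15\eta S.$$

*The part $\rho$.* Lemma 4.3 gives $\mathrm{cr}_\Pi(\rho)\ge-16\eta S$. Adding the three bounds completes the proof. □

### 4.3. Analysis of local search

Let $(X_i)$ be the output of the algorithm and $(Y_i)$ an optimal allocation. For bidder $i$, take $U_i=X_i\triangle Y_i$ with the signs of Lemma 2.2, and define $W_i$, $S_i$ and $\mathcal M_i$ as above. Every pair inside $U_i$ meets $X_i$ or $Y_i$, so (2.1) gives $S_i\le2f_i(X_i)+2f_i(Y_i)$. Therefore
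$$\sum_iS_i\le4\,\mathrm{OPT}.\tag{4.3}$$

Form a directed graph on the items whose owners differ in the two allocations. For each $\{u,t\}\in\mathcal M_i$ with $u\in Y_i\setminus X_i$, add an arc from $u$ to $t$ with cost $W_i(t)$. The total cost is at most $\sum_iS_i$. Each of these items is gained by one bidder and lost by one bidder, so all in-degrees and out-degrees are at most one. The components are directed paths and cycles.

We delete arcs from the components with more than $L$ items. On a path, delete every $L$-th arc, using the cheapest offset. On a cycle of length $k>L$, delete $\lceil k/L\rceil\le2\eta k$ arcs spaced at most $L$ apart, using the cheapest rotation. By averaging, the deleted arcs cost at most $2\eta\sum_iS_i$. We call the remaining components *pieces*. Each piece has at most $L$ items.

Let $\Pi_i$ be the partition of $U_i$ induced by the pieces. Obtain $\Pi_i'$ from it by moving $t$ into the part of $u$, for each deleted arc $(u,t)$ of bidder $i$. We check that $\Pi_i'$ is admissible.

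- No pair of $\mathcal M_i$ is split.
- Each piece contains the tail of at most one deleted arc, so each part has at most $L+1$ items.
- An item of $U_i$ unmatched in $\mathcal M_i$ has in-degree or out-degree zero in the original directed graph. A piece contains at most two such items.

Moving an item $t$ changes the cross term by at most $W_i(t)$, the cost of its deleted arc. Lemma 4.5 and (4.3) now yield
$$\sum_i\mathrm{cr}_{\Pi_i}(w_i)\ge-37\eta\sum_iS_i\ge-148\eta\,\mathrm{OPT}.$$

Giving the items of one piece $P$ to their optimal owners changes each $X_i$ into $X_i\triangle(P\cap U_i)$. Since the algorithm has stopped, this gains at most $(\eta/n)\mathrm{OPT}$. There are at most $n$ pieces, so summing Lemma 2.2 over the bidders gives
$$\mathrm{OPT}-\sum_if_i(X_i)\le149\eta\,\mathrm{OPT}.$$

Finally, let $\varepsilon>0$ be any bound on the defects. If $\varepsilon\ge1/150$, the ratio $1-150\varepsilon$ is trivial. Otherwise take $L=\lfloor1/\varepsilon\rfloor\ge150$. Then $\varepsilon\le\eta\le151\varepsilon/150$, and so $149\eta\le150\varepsilon$. We obtain the following result, which completes the proof of Theorem 1.1.

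**Theorem 4.6.** *Fix $\varepsilon>0$. If all triples of all bidders have defect at most $\varepsilon$, then a $(1-150\varepsilon)$-approximate allocation can be found in polynomial time, for any number of bidders.*

### 4.4. Distance from gross substitutes

One might try to prove Theorem 4.6 by replacing each utility with a pointwise close gross-substitutes function. The following example rules this out, even if the replacement need not be quadratic.

For a positive integer $N$, take items $u_1,\dots,u_{2N},t_1,\dots,t_{2N}$. Put $w(u_j,t_j)=1$ and $w(u_j,u_k)=1/N$ for $j\ne k$, with all other weights zero. Let $f(X)$ be the total weight of the pairs meeting $X$. The only violating type is $(1,1/N,0)$, whose defect is $N^{-1/2}$. The total weight is $4N-1$, so
$$f(X)+f(V\setminus X)=4N-1+\mathrm{cut}_w(X).$$

Suppose that a gross-substitutes function $f'$ satisfies $f\le f'\le\lambda f$. By [5] and [11], $f'$ has the multiple exchange property: for all $X,Y\subseteq V$ and $I\subseteq X\setminus Y$, some $J\subseteq Y\setminus X$ satisfies
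$$f'(X)+f'(Y)\le f'((X\setminus I)\cup J)+f'((Y\setminus J)\cup I).$$

Apply this with $I=\{u_1,\dots,u_N\}$, $X=I\cup\{t_{N+1},\dots,t_{2N}\}$ and $Y=V\setminus X$. Here $\mathrm{cut}_w(X)=3N$. If $J$ contains $k$ of the items $u_j$, then
$$\mathrm{cut}_w((X\setminus I)\cup J)\le2N-k+\frac{k(2N-k)}{N}\le\frac94N.$$
Hence $7N-1\le\lambda(25N/4-1)$, which implies $\lambda>28/25$.

**Theorem 4.7.** *There are monotone submodular quadratic functions $f$ with arbitrarily small maximum defect such that no gross-substitutes function $f'$ satisfies $f\le f'\le1.12f$.*
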